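\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}

\title{Self-Confirming Games: A Short Existence Proof and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schipper (2017) states that every extensive-form game with unawareness has a rationalizable discovery process leading to a self-confirming game with a rationalizable self-confirming equilibrium. We give a short proof for this equilibrium notion as literally defined there. We assume either that discovered versions are again games with unawareness, as the definition of a discovery process presupposes, or that the initial game satisfies nondelusion, in which case the states range over a slightly larger class. The only outside result used is Nash's theorem. The literal definition omits the conditions of self-confirming equilibrium, which were evidently meant to be included. With them the statement is false, already for two players and two trees. Our proof yields these conditions with two exceptions, neither of which can be removed. Awareness is constant along each path of play but may differ across paths. Beliefs are confirmed except at outcomes that the opponents' strategies exclude in the player's own view of the game.
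\end{abstract}

\section{Introduction}

Does rational play under unawareness come to rest? If so, is the rest point an equilibrium? How much machinery does it take to find out? Theorem~1 of Schipper (2017), hereafter S17, answers yes to the first two questions. It says that from any game with unawareness, some rationalizable discovery process leads to a self-confirming game that has a rationalizable self-confirming equilibrium.

The theorem has two readings. Definition~10 of S17 requires of a rationalizable self-confirming equilibrium only that each strategy be equivalent to a mixture of extensive-form rationalizable strategies. We call this the \emph{literal reading}. The surrounding text shows that the profile is also meant to be a self-confirming equilibrium in the sense of Definition~1 of S17. We call this the \emph{strong reading}.

We do not prove the strong reading, because it is false (Proposition~\ref{false}). Theorem~\ref{main} proves the literal reading with a profile that has three further properties. Players are rational at every information set. Awareness is constant along every path of play. Beliefs are confirmed at every visited terminal information set that the opponents' strategies reach in the player's own tree. Counterexamples show that neither of the two remaining gaps to the strong reading can be closed. Corollary~\ref{strong} gives a class of games in which both vanish.

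The positive results need the discovery process to be well posed. S17 defines the process on the understanding that updating a game returns a game, and our proof applies whenever this is so. It is not always so. In the appendix we give an example, and we show that the properties our proof uses do survive updating if the initial game satisfies the nondelusion axiom of Foo and Schipper (2026).

The proof rests on one construction. Let an agent choose the action at each information set, in all trees at once. She faces the opponents' actual strategies plus a small error, and the error favors profiles that survive more rounds of elimination. Take a Nash equilibrium of this game and let the error vanish. If the equilibrium strategies survive $k$ rounds, then the limiting beliefs are admissible in round $k+1$, so the strategies survive that round too. Equilibrium and rationalizability are thus obtained together, and directly in behavioral strategies.

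The closest earlier work is Schipper (2021), the journal version of S17, which supplies proofs. Its existence argument uses an extension of Kuhn's theorem to unawareness, as Foo and Schipper (2026) report; they also show that this extension needs a strengthening of the original axioms. We need neither that extension nor the theorem of Heifetz, Meier, and Schipper (2013) that rationalizable strategies exist, which follows from our construction. We have not examined the formal equilibrium definitions or the appendix of the journal version, so our counterexamples are claimed only for the definitions of S17.

The ingredients are borrowed. Agents and vanishing errors come from Selten (1975), limits of conditional beliefs from Kreps and Wilson (1982), and errors of different orders from Myerson (1978). Ranking strategies by degrees of rationality, and believing in the best rank consistent with what is observed, goes back to Reny (1992) and Battigalli (1996, 1997). Halpern and R\^ego (2014) also obtain equilibria under unawareness from an auxiliary standard game. That discovery stops because awareness only grows is Schipper's observation.

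\section{Simple Example}\label{example}

At the root, player 1 chooses $\In$ or $\Out$ while player 2 chooses $x$ or $y$. After $(\In,x)$, player 2 chooses $c$ or $d$. The payoffs are:
\[
\begin{array}{c|ccccc}
 & (\Out,x) & (\Out,y) & (\In,y) & (\In,x,c) & (\In,x,d)\\ \hline
\text{player 1} & 1 & 1 & 2 & 2 & 0\\
\text{player 2} & 0 & 1 & 0 & 1 & 2
\end{array}
\]
This is the tree $\bar T$. The tree $T$ omits $d$. The information set at a node consists of that node alone, with four exceptions. At the root of $\bar T$ and at its terminal nodes $(\Out,x)$, $(\Out,y)$ and $(\In,y)$, player 2's information set consists of the copy of the node in $T$. So she becomes aware of $d$ only when she has the chance to use it.

In $T$, action $\In$ is strictly dominant for player 1. Player 2 therefore expects $\In$ and chooses $x$. The actual player 1 sees $\bar T$. He foresees $x$ followed by $d$, and chooses $\Out$. The outcome is $(\Out,x)$.

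Player 2 is surprised, but she discovers nothing, since she was aware of $\Out$ all along. The game is therefore the same next time, and so is its only rationalizable outcome. If she came to expect what she observes she would switch to $y$, which is not rationalizable. Section~\ref{equilibrium} turns this into a formal counterexample.

\section{Games with Unawareness}

We recall the model of S17, which extends that of Heifetz, Meier, and Schipper (2013). There are a finite set $I$ of players, possibly nature (player $0$), and a finite tree $\bar T$. At a decision node $n$, each active player $i$ has a nonempty action set $A^i_n$, and action profiles correspond one-to-one to immediate successors. Terminal nodes carry payoffs $u_i$, and all players in $I$ count as active there.

There is a join-semilattice $\mathbf T$ of subtrees, ordered by inclusion $\preceq$, with greatest element $\bar T$. A subtree has no new terminal nodes and keeps a nonempty subset of each action set at each of its decision nodes. Within a tree, two action sets of a player are equal or disjoint. Nodes of different trees are treated as distinct. We write $T_n$ for the tree containing $n$, and $n_T$ for the copy of $n$ in $T$ if there is one.

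A player $i\in I$ who is active at $n$ has an information set $h_i(n)$. It is a nonempty set of her nodes in a single tree, of the same kind (decision or terminal) as $n$. We write $T_h$ for the tree containing $h$. Her \emph{experience} $X_i(n)$ is the set of pairs $(h_i(m),a)$ such that $m$ strictly precedes $n$ and she takes $a$ at $m$ on the way to $n$. A \emph{game with unawareness} satisfies:
\begin{itemize}\itemsep0pt
\item[U0] $T_{h_i(n)}\preceq T_n$.
\item[U1] If $n$ has a copy in $T_{h_i(n)}$, that copy belongs to $h_i(n)$.
\item[U4] If $T_{h_i(n)}\preceq T\preceq T_n$ and $n_T$ exists, then $h_i(n_T)=h_i(n)$.
\item[U5] If $T\preceq T_{h_i(n)}$ and $n_T$ exists, then $h_i(n_T)$ is the set of copies in $T$ of nodes of $h_i(n)$.
\item[I2] If $n'\in h_i(n)$, then $h_i(n')=h_i(n)$.
\item[I3] If $n\in h_i(n)$, then $h_i(m)\subseteq T_n$ at every node $m$ of player $i$ that follows $n$.
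\item[I4] If $n'\in h_i(n)$, then $A^i_{n'}\subseteq A^i_n$.
\item[I5] If $n,n'$ are decision nodes of one tree and $A^i_n=A^i_{n'}$, then $h_i(n)=h_i(n')$.
\item[I6] If $n'\in h_i(n)$, then $X_i(n)\subseteq X_i(n')$.
\item[I7] If $z$ is terminal and $z'\in h_i(z)$, then $u_i(z')=u_i(z)$.
\end{itemize}
\emph{Nondelusion} is the additional requirement that the copy in U1 always exists.

By I2 and I4, the nodes of a decision information set $h$ have a common action set $A_h$. By I2 and U1, every information set $h$ of player $i$ satisfies
\begin{equation}\label{own}
h=\{n\in T_h: h_i(n)=h\}.
\end{equation}
For information sets of one player in one tree, $h\rightsquigarrow g$ means that every node of $g$ has a predecessor in $h$.

Our proof uses only part of these axioms.

\begin{defin}
A \emph{regular game} has the same data as a game with unawareness and satisfies U0, U1, U4, I2, I3, I4, and:
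\begin{itemize}\itemsep0pt
\item[R1] If $m$ strictly precedes $n$ and $i$ is active at both, then $h_i(m)\neq h_i(n)$.
\item[R2] All nodes in an information set $h$ of player $i$ have the same experience, written $X_i(h)$.
\end{itemize}
\end{defin}

\begin{lem}\label{regular}
Every game with unawareness is regular.
\end{lem}

\begin{proof}
R2 follows from I2 and I6. Suppose $m$ strictly precedes $n$ and $h_i(m)=h_i(n)=h$. By I6 and \eqref{own}, every node of $h$ then has a strict predecessor in $h$. This is impossible in a finite tree.
\end{proof}

For the rest of this section we fix a regular game.

\subsection{Strategies}

A pure strategy $s_i\in S_i$ picks an action in $A_h$ at each decision information set $h$ of player $i$, in every tree. At node $n$ it plays $s_i(h_i(n))$, which is available by I4. Nature picks an action at each of its nodes. A profile thus determines a path from the root of every tree. It \emph{reaches} the nodes on these paths and the information sets that contain them. A strategy $s_i$, or a profile $t\in S_{-i}$ of the others including nature, reaches $h$ if some completion of it does. We call $h$ \emph{reachable} if some profile reaches it.

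Actual play is the path in $\bar T$. We say that the nodes $n$ on this path, and the information sets $h_i(n)$, are \emph{visited}. A visited information set need not be reached. In the example, rationalizable play visits player 2's set $\{(\Out,x)_T\}$ without reaching it.

A behavioral strategy $\pi_i$ picks a distribution on each $A_h$. Reaching and visiting then mean doing so with positive probability. Two strategies of a player are \emph{equivalent} if they reach each node of each tree with the same probability against every $t\in S_{-i}$. By R1, $\pi_i$ is equivalent to the product distribution
\[
\pi_i(s_i)=\prod_h\pi_i(h)(s_i(h)),
\]
and we identify the two.

A strategy or profile \emph{allows} a node if it prescribes all actions of its players on the path to that node. For an information set $h$ of player $i$, let $S_{-i}(h)$ be the set of $t\in S_{-i}$ that allow a node of $h$. By R2, a strategy of $i$ that allows one node of $h$ allows all of them. So if $h$ is reachable, $S_{-i}(h)$ is exactly the set of $t$ that reach $h$.

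Each $t\in S_{-i}(h)$ allows only one node of $h$. Indeed, if it allowed two, neither would precede the other, by R1. At their last common predecessor $m$, player $i$ would take different actions $a$ and $a'$ toward them. Then $X_i(h)$ would contain both $(h_i(m),a)$ and $(h_i(m),a')$, contrary to R1. Let $u_i(s_i,t\mid h)$ be the payoff from playing $(s_i,t)$ in $T_h$, starting at this unique node.

\subsection{Belief Systems}

A \emph{belief system} $\beta_i$ assigns to each information set $h$ of player $i$ a distribution on the opponents' profiles that reach $h$. If $h\rightsquigarrow g$, then $\beta_i(g)$ is derived from $\beta_i(h)$ by Bayes' rule whenever possible. At an unreachable information set the support requirement cannot be met, so we allow any belief there. Our examples have no such sets.

In S17 the belief at $h$ concerns only $T_h$-partial strategies. These are the restrictions of strategies to $T_h$ and to the trees to which its information sets point, directly or indirectly. They determine play in $T_h$. We may therefore specify beliefs on $S_{-i}$, with the understanding that the marginal is taken.

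For weights $w:S_{-i}\to[0,\infty)$, put
\[
W_h(s_i;w)=\sum_{t\in S_{-i}(h)}w(t)\,u_i(s_i,t\mid h),
\]
and extend $W_h$ to behavioral strategies by averaging. The expected payoff at $h$ is $W_h(s_i;\beta_i(h))$. A strategy is \emph{rational} at a decision information set $h$ if it does not reach $h$, or if no change at $h$ and its successors in $T_h$ raises this payoff. In particular, every maximizer of $W_h(\,\cdot\,;\beta_i(h))$ is rational at $h$. Belief systems $\mu_i$ over the opponents' behavioral strategies, and rationality with respect to them, are defined in the same way, with payoffs taken conditional on reaching $h$.

We need the one-deviation principle (see Hendon, Jacobsen, and Sloth, 1996, for standard games). The usual proof works here.

\begin{lem}\label{onedev}
Fix $w$ and $\pi_i$. Suppose that for every decision information set $h$ of player $i$, changing $\pi_i$ at $h$ alone cannot raise $W_h(\pi_i;w)$. Then every $s_i\in\supp\pi_i$ maximizes $W_h(\,\cdot\,;w)$ over $S_i$, for every such $h$.
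\end{lem}

\begin{proof}
For $a\in A_h$, let $N(h,a)$ be the set of player $i$'s decision information sets $g\subseteq T_h$ with $X_i(g)=X_i(h)\cup\{(h,a)\}$. Given $t\in S_{-i}(h)$, play $a$ and $t$ from the node of $h$ that $t$ allows, until the game ends or $i$ must move again. In the second case the node we arrive at belongs to some $g\in N(h,a)$, by I3 and \eqref{own}. Conversely, suppose $t$ allows a node of some $g\in N(h,a)$. By \eqref{own} this node follows action $a$ at a node of $h$, and by R1 and R2 there is no move of $i$ in between. So it is the node just found. Grouping the terms of $W_h$ accordingly gives
\[
W_h(s_i;w)=c(h,a)+\sum_{g\in N(h,a)}W_g(s_i;w)\qquad\text{whenever } s_i(h)=a,
\]
where $c(h,a)$ collects the plays in which $i$ does not move again. By R1, these $W_g$ do not depend on the action at $h$.

Now use downward induction on $|X_i(h)|$. By the induction hypothesis, all strategies in $\supp\pi_i$ maximize each of these $W_g$. So playing $a$ at $h$ and $\pi_i$ elsewhere yields $v(a)=c(h,a)+\sum_{g\in N(h,a)}\max W_g$, and no strategy that plays $a$ at $h$ yields more. A strategy $s_i\in\supp\pi_i$ yields $v(s_i(h))$, which equals $\max_a v(a)$ by assumption.
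\end{proof}

\subsection{Self-Confirming Equilibrium}

\begin{defin}[S17, Definition 1]\label{sce}
A behavioral profile $\pi$ is a \emph{self-confirming equilibrium} if each $i\in I$ has a belief system $\mu_i$ such that:
\begin{itemize}\itemsep0pt
\item[(0)] All her visited information sets lie in one tree.
\item[(i)] With $\mu_i$, the strategy $\pi_i$ is rational at all her visited decision information sets.
\item[(ii)] At each of her visited terminal information sets $h$, the belief $\mu_i(h)$ is concentrated on profiles that prescribe the same mixed actions as $\pi_{-i}$ at the copies in $T_h$ of visited nodes. Moreover, $\mu_i(g)=\mu_i(h)$ whenever $g\rightsquigarrow h$.
\end{itemize}
\end{defin}

\section{Discovery Processes}

Let $s$ be a pure profile in a regular game $\Gamma$. Let $T^i_s$ be the join of the trees containing player $i$'s visited information sets. The \emph{discovered version} $\Gamma_s$ has the same trees and payoffs as $\Gamma$, and the information sets
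\begin{equation}\label{update}
h_i'(n)=
\begin{cases}
\{n'\in T_n\wedge T^i_s: h_i(n')=h_i(n)\} & \text{if } T_{h_i(n)}\preceq T^i_s,\\
h_i(n) & \text{otherwise.}
\end{cases}
\end{equation}
Here $T_n\wedge T^i_s$ is the join of all common lower bounds of the two trees, of which $T_{h_i(n)}$ is one. By U4, this formula agrees with cases a, b and c of Definition~2 in S17. It also covers the copies in lower trees that those cases leave unspecified. Updating has two properties, the first by \eqref{own}:
\begin{itemize}\itemsep0pt
\item[D1] Either $h_i'(n)=h_i(n)$, or $h_i'(n)$ lies in a strictly larger tree than $h_i(n)$.
\item[D2] If $n\in\bar T$ and $T_{h_i(n)}\preceq T^i_s$, then $h_i'(n)\subseteq T^i_s$.
\end{itemize}
The proof of Theorem~\ref{main} uses nothing else about updating, so any treatment of the unspecified copies that respects D1 would do.

\begin{defin}
A \emph{discovery process} assigns to each state $\Gamma$ a mixed strategy for each player and for nature. A profile $s$ is drawn from these strategies, and the next state is $\Gamma_s$. An absorbing state is called a \emph{self-confirming game}.
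\end{defin}

We consider only the states that can arise from a given initial game $\Gamma^0$.

\begin{prop}\label{absorb}
A discovery process whose states are regular games arrives at a self-confirming game with probability one.
\end{prop}

\begin{proof}
By D1, the bounded integer $\sum_{i,n}|T_{h_i(n)}|$ rises whenever the state changes. So the state changes only finitely often. A nonabsorbing state is left with a fixed positive probability in each period, and hence is eventually left with probability one.
\end{proof}

\section{Rationalizable Discoveries}

We use extensive-form rationalizability (Pearce, 1984; Battigalli, 1997) in the form of S17, Definition~8.

\begin{defin}
Put $R_i^0=S_i$, and for nature put $R_0^k=S_0$ for all $k$. For $k\geq1$ and $i\in I$, let $B_i^k$ be the set of belief systems $\beta_i$ with the following property: for every $\ell<k$ and every $h$ reached by some profile in $R^\ell_{-i}=\prod_{j\neq i}R_j^\ell$, the belief $\beta_i(h)$ is concentrated on $R^\ell_{-i}$. Let $R_i^k$ be the set of strategies that are rational at all decision information sets with some $\beta_i\in B_i^k$. The strategies in $R_i^\infty=\bigcap_kR_i^k$ are \emph{rationalizable}. A discovery process is \emph{rationalizable} if the players use only such strategies.
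\end{defin}

The next proposition is the core of the proof. It uses the theorem that every finite game in strategic form has an equilibrium in mixed strategies (Nash, 1951).

\begin{prop}\label{core}
Fix a regular game and a behavioral strategy $\pi_0$ of nature. There are behavioral strategies $\pi_i$ and belief systems $\beta_i$, $i\in I$, such that:
\begin{enumerate}\itemsep0pt
\item $\supp\pi_i\subseteq R_i^\infty$. In particular, $R_i^\infty\neq\emptyset$.
\item $\pi_i$ maximizes $W_h(\,\cdot\,;\beta_i(h))$ at every reachable decision information set $h$ of player $i$.
\item If $\pi_{-i}$ reaches $h$, then $\beta_i(h)$ is $\pi_{-i}$ conditioned on $S_{-i}(h)$.
\end{enumerate}
\end{prop}

\begin{proof}
The sets $B_i^k$ decrease in $k$. Hence so do the finite sets $R_i^k$, which are therefore all constant from some $K$ on. For $t\in S_{-i}$ let
\[
r_i(t)=1+\bigl|\{k\leq K: t\notin R^k_{-i}\}\bigr|.
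\]
If $t\in R^\ell_{-i}$ and $t'\notin R^\ell_{-i}$ for some $\ell$, then $r_i(t')\geq r_i(t)+1$.

\emph{The auxiliary game.} Fix $\varepsilon\in(0,1)$. For each $i\in I$ and each of her decision information sets $h$, an agent chooses from $A_h$. A mixed profile of the agents, together with $\pi_0$, is a behavioral profile $\pi$. Give agent $(i,h)$ the payoff
\[
W_h(\pi_i;w_i),\qquad\text{where } w_i(t)=\pi_{-i}(t)+\varepsilon^{r_i(t)}.
\]
This payoff is affine in each agent's mixed action, so we have the mixed extension of a finite game. Let $\pi^\varepsilon$ be a Nash equilibrium and $w_i^\varepsilon$ the corresponding weights. The weights $w_i$ do not depend on player $i$'s own agents. By Lemma~\ref{onedev}, every strategy in $\supp\pi_i^\varepsilon$ therefore maximizes every $W_h(\,\cdot\,;w_i^\varepsilon)$.

\emph{The limit.} For reachable $h$, let $\beta_i^\varepsilon(h)$ be the restriction of $w_i^\varepsilon$ to $S_{-i}(h)$, normalized to total mass one. Let $\varepsilon\to0$ along a sequence on which each $\supp\pi_i^\varepsilon$ is a fixed set $C_i$, and on which $\pi^\varepsilon$ and all $\beta_i^\varepsilon(h)$ converge. Call the limits $\pi$ and $\beta_i(h)$. Then $\supp\pi_i\subseteq C_i$.

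If $h\rightsquigarrow g$ and $g$ is reachable, then $S_{-i}(g)\subseteq S_{-i}(h)$. The identity
\[
\beta_i(h)(t)=\beta_i(h)\bigl(S_{-i}(g)\bigr)\,\beta_i(g)(t),\qquad t\in S_{-i}(g),
\]
holds for each $\beta_i^\varepsilon$ and so in the limit. Thus $\beta_i$ is a belief system. By continuity, every strategy in $C_i$ maximizes $W_h(\,\cdot\,;\beta_i(h))$ at every reachable decision information set. This gives part 2. Part 3 follows from $w_i^\varepsilon\to\pi_{-i}$.

\emph{Rationalizability.} We show by induction on $k$ that $C_i\subseteq R_i^k$ for all $i\in I$. This is clear for $k=0$. Suppose it holds for all $\ell<k$. Take $\ell<k$ and an information set $h$ reached by some $t\in R^\ell_{-i}$. For $t'\notin R^\ell_{-i}$, the induction hypothesis gives $\pi^\varepsilon_{-i}(t')=0$. Hence
\[
w_i^\varepsilon(t')=\varepsilon^{r_i(t')}\leq\varepsilon\cdot\varepsilon^{r_i(t)}\leq\varepsilon\,w_i^\varepsilon(t).
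\]
So $\beta_i^\varepsilon(h)(t')\leq\varepsilon$, and $\beta_i(h)(t')=0$. This shows $\beta_i\in B_i^k$. Every strategy in $C_i$ is rational everywhere with $\beta_i$, so $C_i\subseteq R_i^k$.
\end{proof}

\begin{defin}
A game with unawareness $\Gamma^0$ is \emph{well posed} if repeated updating by rationalizable profiles, starting from $\Gamma^0$, produces only regular games.
\end{defin}

By Lemma~\ref{regular}, this holds whenever the discovered versions are games with unawareness, as the definition of a discovery process in S17 requires. By Proposition~\ref{closure} in the appendix, it also holds whenever $\Gamma^0$ satisfies nondelusion.

\section{Equilibrium}\label{equilibrium}

\begin{theo}\label{main}
Let $\Gamma^0$ be a well-posed game with unawareness. In every state, let each player randomize uniformly over her rationalizable strategies, and let nature use a fixed behavioral strategy $\pi_0$. This rationalizable discovery process leads from $\Gamma^0$ to a self-confirming game with probability one. Every self-confirming game to which it can lead has a behavioral profile $\pi$ and belief systems $\mu_i$ such that, for every $i\in I$:
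\begin{itemize}\itemsep0pt
\item[(a)] $\pi_i$ is equivalent to a mixed strategy supported on $R_i^\infty$.
\item[(b)] Along each path of actual play under $\pi$, her information sets lie in one tree. If $\mathbf T$ is a chain, or if she is active at the root of $\bar T$, then condition (0) holds.
\item[(c)] With $\mu_i$, the strategy $\pi_i$ is rational at all her decision information sets. In particular, condition (i) holds.
\item[(d)] Condition (ii) holds at each of her visited terminal information sets that $\pi_{-i}$ reaches.
\end{itemize}
\end{theo}

Part (a) says that $\pi$ is a rationalizable self-confirming equilibrium in the literal sense of Definition~10 of S17. Parts (b)--(d) say how much of the strong reading the same profile satisfies.

\begin{proof}
The process is defined by part 1 of Proposition~\ref{core}, and it is absorbed by Proposition~\ref{absorb}. Let $\Gamma$ be an absorbing state, and take $\pi$ and $\beta_i$ from Proposition~\ref{core} applied to $\Gamma$. The product distribution of $\pi_i$ gives (a).

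Each path of actual play under $\pi$ is the path of some $s\in\supp\pi$. The process draws $s$ with positive probability, so $\Gamma_s=\Gamma$. By D2,
\begin{equation}\label{stable}
n\in\bar T\ \text{ and }\ T_{h_i(n)}\preceq T^i_s\quad\Longrightarrow\quad T_{h_i(n)}=T^i_s.
\end{equation}
Thus all information sets of player $i$ visited by $s$ lie in $T^i_s$. If she is active at the root, her information set there determines this tree, whatever $s$ is. If $s'\in\supp\pi$ and $T^i_{s'}\preceq T^i_s$, then \eqref{stable} at the terminal node visited by $s'$ gives $T^i_{s'}=T^i_s$. So the tree is also independent of $s$ when $\mathbf T$ is a chain. This proves (b).

Let $\mu_i(h)$ be the point mass on $\pi_{-i}$ if $\pi_{-i}$ reaches $h$. Otherwise let $\mu_i(h)=\beta_i(h)$, regarding pure strategies as behavioral ones. To check Bayes' rule, let $h\rightsquigarrow g$. If $\pi_{-i}$ reaches $g$, it reaches $h$, and the point mass updates to itself. If it reaches only $h$, Bayes' rule does not apply. If it reaches neither, the rule is inherited from $\beta_i$. So $\mu_i$ is a belief system, and the first of these cases gives (d). By part 3 of Proposition~\ref{core}, $\mu_i(h)$ and $\beta_i(h)$ yield the same expected payoffs at $h$. Part 2 now gives (c).
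\end{proof}

The strong reading holds in the following class of games, in which the players end each play with the same awareness.

\begin{cor}\label{strong}
Let $\Gamma^0$ be well posed and have no moves of nature. Suppose that $\mathbf T$ is a chain of trees that all contain the root, and that at each terminal node of $\bar T$ all players' information sets lie in the same tree. Then the profile $\pi$ of Theorem~\ref{main} is a self-confirming equilibrium.
\end{cor}

\begin{proof}
In $\Gamma^0$, axioms I6 and U0 imply that $T_{h_i(n)}$ never decreases along a path of $\bar T$. So $T^i_s$ is the tree of the information sets at the visited terminal node, and it does not depend on $i$. At each $n\in\bar T$, updating replaces $T_{h_i(n)}$ by the larger of it and $T^i_s$. Hence monotonicity along paths and agreement at terminal nodes persist in all states. By (b), in the self-confirming game the visited information sets of all players lie in one tree $T$.

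Let $s\in\supp\pi$. By U4, $s$ prescribes the same actions at a visited node as at its copy in $T$. By induction from the root, its path in $T$ is the copy of its path in $\bar T$. By U1, $s$ reaches every information set that it visits. So (b)--(d) give conditions (0)--(ii).
\end{proof}

In general, the qualifications in (d) and (b) cannot be dropped.

\begin{prop}\label{false}
The strong reading of Theorem~1 of S17 is false. More precisely:
\begin{enumerate}\itemsep0pt
\item No rationalizable discovery process leaves the game of Section~\ref{example}, and no profile in that game satisfies both (a) and condition (ii) for all players.
\item There is a three-player game that no discovery process leaves and that has no self-confirming equilibrium. Indeed, no profile in it satisfies (d) and conditions (0) and (i) for all players.
\end{enumerate}
\end{prop}

\begin{proof}
1. Every information set is a singleton containing the node itself or its copy in $T$. Axiom I3 holds because player 2's information sets stay in $\bar T$ after $(\In,x)$. Axiom I6 holds because she has the same information set at both roots. The other axioms are immediate.

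Every strategy in $R_1^1$ chooses $\In$ at the root of $T$, where it yields 2 rather than 1. Every strategy in $R_2^2$ therefore chooses $x$, which yields 1 rather than 0 against $\In$ in $T$. Such a strategy reaches the node $(\In,x)$ of $\bar T$, so it chooses $d$ there. Every strategy in $R_1^3$ therefore chooses $\Out$ at the root of $\bar T$, which yields 1 rather than 0. Thus there is a single rationalizable profile $s$, and it visits $(\Out,x)$. We have $T^1_s=\bar T$ and $T^2_s=T$, and updating changes nothing.

Suppose $\pi$ satisfies (a). Equivalence concerns the nodes of both trees, so $\pi$ agrees with $s$ at both roots. Player 2's information set $h=\{(\Out,x)_T\}$ is then visited. The root of $T$ is a copy of a visited node. So condition (ii) requires $\mu_2(h)$ to be concentrated on strategies that choose $\In$ there with probability one. None of them reaches $h$, contrary to the definition of a belief system.

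2. In $\bar T$, players 1 and 2 play matching pennies, moving simultaneously. Player 3 does not move and always receives 0. There are two further trees, $T_a$ and $T_b$, in which player 1 has only his action $a$ or only his action $b$. For players 1 and 2, every node is its own information set. Player 3's information set at a terminal node consists of its copy in whichever of $T_a$ and $T_b$ contains one. The axioms are immediate. Since $T_a$ and $T_b$ are both minimal, no profile changes any information set.

The visited terminal information sets of players 1 and 2 lie in $\bar T$ and are reached. So (d), and a fortiori condition (ii), makes each of them hold a correct belief at the root about the other's mixed action. By condition (i), they play the Nash equilibrium of matching pennies, in which both $a$ and $b$ occur. Player 3 then has visited information sets in both $T_a$ and $T_b$, contrary to condition (0).
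\end{proof}

Both games satisfy nondelusion. Neither example depends on how we completed the updating rule, since U5 determines the unspecified information sets. The second failure arises because updating does not carry a discovery over to incomparable trees, and a different updating rule could avoid it. The first is more basic. If condition (ii) were changed to make player 2's belief agree with the action $\Out$ that she always observes, then her only rationalizable action $x$ would violate condition (i).

\appendix
\section{Well-Posed Games}

Proposition~1 of S17 asserts that a discovered version is always a game with unawareness. The following example shows why we do not rely on it.

Player 2 chooses $a$, $b$ or $c$, player 1 simultaneously takes her only action, and the game ends. Player 2 strictly prefers $b$, and every node is his own information set. The trees are $T_a$, $T_{ab}$, $T_{ac}$ and $\bar T$, where the subscript lists his actions. At every root, player 1's information set consists of the root of $T_a$. After $a$, $b$ and $c$, it consists of the copy of the terminal node in $T_a$, $T_{ab}$ and $T_{ac}$, respectively. All the axioms hold. Rationalizable play is $b$. Case a of Definition~2 in S17 then moves her information set at the root of $\bar T$ to $T_{ab}$, while case c leaves her information set after $c$ in $T_{ac}$. Axiom I6 would now require her information set at the root of $T_{ac}$ to lie in $T_{ab}$, contrary to U0.

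This discovered version is nevertheless regular, as the next result shows.

\begin{prop}\label{closure}
If a game with unawareness satisfies nondelusion, then repeated updating by any profiles produces only regular games. In particular, the game is well posed.
\end{prop}

\begin{proof}
We show that updating preserves regularity together with nondelusion and the following strengthening of R2:
\[
(*)\qquad T_n=T_m\ \text{ and }\ h_i(n)=h_i(m)\quad\Longrightarrow\quad X_i(n)=X_i(m).
\]
The initial game satisfies $(*)$; compare Foo and Schipper (2026, Remark~2). Indeed, let $n'$ be the copy of $n$ in $h=h_i(n)$. By I6, $X_i(n)\subseteq X_i(n')$. The path to $n'$ has no more moves of $i$ than the path to $n$. By R1, therefore, $X_i(n)=X_i(n')=X_i(h)$.

Now consider one update for player $i$, and put $U=T^i_s$. Call $n$ \emph{lifted} if the first case of \eqref{update} applies. This depends only on $h_i(n)$, so nondelusion, U0, U4, I2 and I4 are unaffected at nodes that are not lifted. Let $n$ be lifted, and put $V=T_n\wedge U$.

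By nondelusion and U4, the copy $n_V$ exists and belongs to $h_i'(n)$. This gives nondelusion, U1 and U0. Every node $m$ with $h_i(m)=h_i(n)$ and $V\preceq T_m\preceq T_n$ has $T_m\wedge U=V$, and hence $h_i'(m)=h_i'(n)$. This gives I2 and U4. If $n$ is a decision node and $n'\in h_i'(n)$, then the action sets at $n$ and at the copy of $n'$ in $T_n$ both contain $A_{h_i(n)}$. They are therefore equal, which gives I4.

For I3, consider a tree $T$. If $T\preceq U$, all new information sets of player $i$ at nodes of $T$ lie in $T$. Otherwise, the set of nodes of $T$ whose information set lies in $T$ is unchanged. In both cases I3 holds.

Finally, for two nodes $m,n$ of one tree, \eqref{update} shows that $h_i'(m)=h_i'(n)$ if and only if $h_i(m)=h_i(n)$. So R1 and $(*)$ are preserved, and R2 follows from $(*)$ and I2.
\end{proof}

\end{document}
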